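# Regrouping the Product: A Short Proof that LatTE and LoRA Need the Same Rank on Invertible Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent Task Embedding (LatTE) adapts a frozen network by adding $r$ coordinates to each hidden state. Lee, Song and Gowda state that, on linear models, the least $r$ that recovers a target exactly is the same for LatTE as for LoRA. We give a short, self-contained proof for LatTE with its default trainable output map. The only assumption is that the product $W$ of the $L$ frozen layers is invertible, and without it the statement can fail. Three inclusions show that both methods realize exactly the matrices $M$ with $\operatorname{rank}(M-W)\le rL$. The argument needs no singular value decomposition, no earlier expressivity theorem and no condition on the target. When LatTE discards its final auxiliary state, as in the original proof, the same argument gives $r(L-1)$ in place of $rL$. This recovers the original error formula and corrects its comparison with LoRA by one layer.

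## 1 Introduction

Parameter-efficient fine-tuning trains a few small matrices around a frozen network. LoRA (Hu et al., 2022) adds a matrix of rank at most $r$ to each weight. LatTE (Lee et al., 2026) borders each weight with $r$ trainable rows and columns, so that each layer still takes one matrix multiplication. The main theorem of Lee et al. says that on linear models the two methods need the same $r$ to reproduce a full fine-tuning target.

The existing argument solves two approximation problems. For LatTE, it expands the block product into $L-1$ terms, cuts the singular value decomposition (SVD) of the error into $L-1$ pieces, and matches terms to pieces by inverting partially adapted products. For LoRA, it invokes a second construction of this kind, due to Zeng and Lee (2024). Both constructions need certain target-dependent matrices to be invertible.

This suggests a question: *can one construction serve both methods?* It can, because a linear LoRA network becomes a LatTE network when its factors are bracketed differently. It then suffices to bound what LatTE can reach and to show that LoRA attains the bound.

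The paper makes three contributions:

1. We prove the rank theorem for every target, assuming an invertible frozen product and LatTE's default output map. The proof consists of one regrouping, one count of linear equations, and one short induction.
2. From the same steps we obtain the error formula of Lee et al. for their simplified output map. Under the same assumption, that variant matches LoRA with its last layer unadapted.
3. We reduce their second theorem, on single-head attention scores with a suitably chosen auxiliary input, to a one-line computation.

## 2 Related Works

**Expressivity of Adapters.** Let $E$ be the target minus the frozen product $W$. Zeng and Lee (2024, Lemma 1) show that LoRA's optimal spectral error is $\sigma_{rL+1}(E)$. They assume that every frozen layer is invertible, and that $W$ plus the best rank-$j$ approximation of $E$ is invertible for every $j\le r(L-1)$. Lee et al. (2026, Appendix A) adapt that proof to LatTE and cite it for LoRA, so their comparison inherits these assumptions. Our hypothesis is weaker. Neither paper's results are used in our proofs.

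**Products of Elementary Maps.** Our one lemma factors a matrix into maps that each fix a hyperplane. For invertible matrices this is classical; see Dieudonné (1955) and Huang et al. (2017, Proposition 2.16). Chen et al. (2026) bring such factorizations to neural networks. In particular, they observe that $L$ identity-plus-rank-$r$ factors applied to an invertible weight give exactly the updates of rank at most $rL$, which is essentially the LoRA half of our theorem. We claim no novelty for that half or for the lemma. We prove the lemma by the familiar induction that enlarges the fixed space, arranged so that singular and invertible matrices are treated together.

**Fused Adapters.** Stacking a frozen weight with LoRA's down-projection appears in zFLoRA (Gowda et al., 2025) as a way to reduce latency. Lee et al. offer the intuition that LatTE spreads a low-rank update "off-phase" over two layers. Our regrouping turns these ideas into an exact simulation of a whole linear LoRA network. It relies on the corner block $C$, which the original proof sets to zero.

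## 3 Our Method

We write LoRA's factors as $b$ and $a$, with inner dimension $r$, and keep $A,B,C$ for LatTE's blocks. For any weight $V$,

$$
V+ba=\begin{bmatrix}I&b\end{bmatrix}\begin{bmatrix}V\\ a\end{bmatrix}. \tag{1}
$$

A LoRA layer thus widens its state by $r$ coordinates and then narrows it again. LatTE can imitate it by postponing the narrowing to the next layer.

### 3.1 Application to linear models

Fix real frozen weights $W_l\in\mathbb R^{d_l\times d_{l-1}}$ for $1\le l\le L$, with $d_0=d_L=d$. Put $W=W_L\cdots W_1$. For a target $\bar W\in\mathbb R^{d\times d}$, put $E=\bar W-W$. We allow $r=0$, meaning no adaptation.

Let $\mathrm{LoRA}_r$ be the set of products

$$
(W_L+b_La_L)\cdots(W_1+b_1a_1),\qquad b_l\in\mathbb R^{d_l\times r},\quad a_l\in\mathbb R^{r\times d_{l-1}}.
$$

LatTE, as defined in Section 3 of Lee et al., carries auxiliary states $\bar x_l\in\mathbb R^r$ and maps $x$ to $y$ by

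$$
\begin{bmatrix}x_0\\ \bar x_0\end{bmatrix}=\begin{bmatrix}x\\ c\end{bmatrix},\qquad
\begin{bmatrix}x_l\\ \bar x_l\end{bmatrix}=\begin{bmatrix}W_l&B_l\\ A_l&C_l\end{bmatrix}\begin{bmatrix}x_{l-1}\\ \bar x_{l-1}\end{bmatrix},\qquad
y=x_L+B_{\rm out}\bar x_L. \tag{2}
$$

All parameters except the $W_l$ are trainable. The vector $c$ only adds a constant to $y$, so for a linear target we may take $c=0$. Let $\mathrm{LatTE}_r$ be the set of matrices of the resulting linear maps.

The appendix of Lee et al. uses the simplified output $y=x_L$, that is, $B_{\rm out}=0$. Call the corresponding set $\mathrm{LatTE}^\circ_r$. Likewise, let $\mathrm{LoRA}^\circ_r$ be the set of LoRA products with $b_L=0$. Finally, put

$$
\mathcal R_k=\{M\in\mathbb R^{d\times d}:\operatorname{rank}(M-W)\le k\}.
$$

### 3.2 Application to attention scores

We use the setting of Lee et al.'s second proof: one head, unscaled scores and no positional rotation. With $K=W_K+b_Ka_K$ and $Q=W_Q+b_Qa_Q$, LoRA gives a pair of tokens $x,x'$ the score $(Kx)^\top Qx'$. LatTE gives it the inner product of $\mathbf W_K[x;\bar x]$ and $\mathbf W_Q[x';\bar x']$, where $\mathbf W_K$ and $\mathbf W_Q$ border $W_K$ and $W_Q$ as in (2). As in their proof, the linear map $x\mapsto\bar x$ is chosen as part of the construction.

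### 3.3 Comparison with LoRA

**Theorem 1.** *Suppose $W$ is invertible, and let the target be arbitrary.*

*(a) For every $r$, $\mathrm{LoRA}_r=\mathrm{LatTE}_r=\mathcal R_{rL}$. Hence the least $r$ that recovers the target is $\lceil\operatorname{rank}(E)/L\rceil$ for both methods.*

*(b) For every $r$, $\mathrm{LoRA}^\circ_r=\mathrm{LatTE}^\circ_r=\mathcal R_{r(L-1)}$. Hence, if $L\ge2$, the least such $r$ is $\lceil\operatorname{rank}(E)/(L-1)\rceil$ for both restricted methods.*

Let $\sigma_i(E)$ be the $i$-th largest singular value of $E$, taken to be zero for $i>d$.

**Corollary.** *If $W$ is invertible, the minimum of $\|M-\bar W\|_2$ is $\sigma_{rL+1}(E)$ over $\mathrm{LoRA}_r$ or $\mathrm{LatTE}_r$. It is $\sigma_{r(L-1)+1}(E)$ over $\mathrm{LoRA}^\circ_r$ or $\mathrm{LatTE}^\circ_r$.*

**Theorem 2.** *In the setting of Section 3.2, LatTE with $r$ auxiliary coordinates and $\bar x=a_Qx$ can reproduce all scores of any rank-$r$ LoRA head.*

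Theorem 1(a) is Theorem 1 of Lee et al., with the common minimum made explicit. The second formula of the corollary is their Eq. (6), and Theorem 2 is their Theorem 2. Appendix A contains the complete proofs.

## 4 Examples

Two examples with $L=d=2$ explain the hypotheses of Theorem 1(a).

### 4.1 Removing the output map

Take $W_1=W_2=I$ and $\bar W=2I$. LoRA succeeds with $r=1$, since $2I=\operatorname{diag}(2,1)\operatorname{diag}(1,2)$. By Theorem 1(b), LatTE with $B_{\rm out}=0$ needs $r=2$.

The simplified model is therefore not equivalent to LoRA on all layers. The last step of the original proof identifies its value $\sigma_{r(L-1)+1}(E)$ with that of Zeng and Lee, which is in fact $\sigma_{rL+1}(E)$. The default output map supplies the missing rank $r$.

### 4.2 Removing invertibility

Take $W_1=I$, $W_2=0$ and $\bar W=I$. Every LoRA product has rank at most $r$, so LoRA needs $r=2$. LatTE succeeds with $r=1$: choose $A_1=e_1^\top$, $B_2=e_1$, $A_2=e_2^\top$, $B_{\rm out}=e_2$, and set the other trainable parameters to zero. Then $y=e_1e_1^\top x+e_2e_2^\top x=x$.

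Some assumption on the frozen model is therefore necessary. In Lee et al. it enters through the proof rather than the statement.

## 5 Conclusion

On a linear network with invertible frozen product, LoRA and default LatTE both reach exactly the changes of rank at most $rL$. LatTE contains LoRA by associativity, and it can do no more because its auxiliary states hold only $rL$ linear measurements of the input.

## Limitations

**Simplified models.** Like the results they reprove, our theorems concern linear networks and the scores of one attention head. They do not cover nonlinear activations or the allocation of auxiliary coordinates among heads.

**Existence only.** We show that suitable parameters exist. We do not bound their norms or show that training finds them.

## Ethics and Broader Impact

This work is mathematical and involves no data, human subjects or trained models.

## References

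- Ying Chen, Aoxi Li, Jihun Kim, and Javad Lavaei. 2026. Structural correspondence and universal approximation in diagonal plus low-rank neural networks. *arXiv:2605.05659*.
- Jean Dieudonné. 1955. Sur les générateurs des groupes classiques. *Summa Brasiliensis Mathematicae*, 3.
- Carl Eckart and Gale Young. 1936. The approximation of one matrix by another of lower rank. *Psychometrika*, 1:211–218.
- Dhananjaya Gowda, Seoha Song, Harshith Goka, and Junhyun Lee. 2025. zFLoRA: Zero-latency fused low-rank adapters. In *Proceedings of EMNLP*, pages 21412–21429.
- Edward J. Hu et al. 2022. LoRA: Low-rank adaptation of large language models. In *International Conference on Learning Representations*.
- Jia Huang, Joel Brewster Lewis, and Victor Reiner. 2017. Absolute order in general linear groups. *Journal of the London Mathematical Society*, 95. arXiv:1506.03332.
- Junhyun Lee, Seoha Song, and Dhananjaya Gowda. 2026. Latent task embedding: Geometric expansion for single-path multi-task PEFT.
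- Leon Mirsky. 1960. Symmetric gauge functions and unitarily invariant norms. *Quarterly Journal of Mathematics*, 11:50–59.
- Yuchen Zeng and Kangwook Lee. 2024. The expressive power of low-rank adaptation. In *International Conference on Learning Representations*. arXiv:2310.17513.

## A Proof of Theorems

A map *fixes* a subspace if it fixes every vector in it. A *hyperplane* is a linear subspace of codimension one.

**Lemma.** *A linear map $T:\mathbb R^d\to\mathbb R^d$ that fixes a subspace $U$ of codimension $k$ is a product of $k$ linear maps, each fixing a hyperplane.*

*Proof.* We use induction on $k$. If $k=0$, then $T=I$ is the empty product.

Otherwise pick $z\notin U$, and then $w\notin U$ with $Tz\in U+\mathbb Rw$. Take a hyperplane $H\supseteq U$ containing neither $z$ nor $w$. (Among the functionals vanishing on $U$, those vanishing at $z$ and those vanishing at $w$ form two proper subspaces, so some functional lies in neither.) Define linear maps $G$ and $S$ by

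$$
G=I\text{ on }H,\quad Gz=Tz;\qquad\qquad S=T\text{ on }H,\quad Sw=w.
$$

Then $S$ fixes $U+\mathbb Rw$, which has codimension $k-1$ and contains $Tz$. So $SG$ agrees with $T$ on $H$ and at $z$, and hence $T=SG$. Apply the induction hypothesis to $S$. ∎

**Theorem 1.** *If $W$ is invertible, then (a) $\mathrm{LoRA}_r=\mathrm{LatTE}_r=\mathcal R_{rL}$ and (b) $\mathrm{LoRA}^\circ_r=\mathrm{LatTE}^\circ_r=\mathcal R_{r(L-1)}$.*

*Proof.* Part (a) follows from three inclusions.

**i) $\mathrm{LoRA}_r\subseteq\mathrm{LatTE}_r$.** Split each LoRA layer by (1) and move the brackets. With $b_0=0$, the product becomes

$$
\begin{bmatrix}I&b_L\end{bmatrix}\mathbf W_L\cdots\mathbf W_1\begin{bmatrix}I\\0\end{bmatrix},
\qquad
\mathbf W_l=\begin{bmatrix}W_l\\ a_l\end{bmatrix}\begin{bmatrix}I&b_{l-1}\end{bmatrix}
=\begin{bmatrix}W_l&W_lb_{l-1}\\ a_l&a_lb_{l-1}\end{bmatrix}.
$$

This has the form (2), with $B_{\rm out}=b_L$.

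**ii) $\mathrm{LatTE}_r\subseteq\mathcal R_{rL}$.** Let $M$ be the matrix computed by (2) with $c=0$. The conditions $\bar x_1=\dots=\bar x_L=0$ are $rL$ homogeneous linear equations in $x$. Every solution satisfies $Mx=Wx$, so $\operatorname{rank}(M-W)\le rL$.

**iii) $\mathcal R_{rL}\subseteq\mathrm{LoRA}_r$.** If $M\in\mathcal R_{rL}$, then $W^{-1}M$ fixes $\ker(M-W)$, which has codimension at most $rL$. Apply the lemma, pad with identities to get $rL$ factors, and group them $r$ at a time:

$$
W^{-1}M=T_L\cdots T_1.
$$

Each $T_l$ fixes an intersection of $r$ hyperplanes, so $\operatorname{rank}(T_l-I)\le r$.

Put $P_0=I$ and $P_l=W_l\cdots W_1$. Since $W$ is invertible, each $P_l$ is injective and has a left inverse $P_l^+$. The matrix $P_l(T_l-I)P_{l-1}^+$ has rank at most $r$, so we can write it as $b_la_l$. Then

$$
(W_l+b_la_l)P_{l-1}=P_lT_l.
$$

Applying this for $l=1,\dots,L$ shows that the LoRA product is $P_LT_L\cdots T_1=M$.

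For (b), use the same three steps. In i), $b_L=0$ gives $B_{\rm out}=0$. In ii), the condition $\bar x_L=0$ is no longer needed, which leaves $r(L-1)$ equations. In iii), $r(L-1)$ factors suffice, so we can take $T_L=I$ and $b_L=0$.

The minimum values of $r$ follow because $\bar W\in\mathcal R_k$ exactly when $\operatorname{rank}(E)\le k$. ∎

*Proof of the Corollary.* The Eckart–Young–Mirsky theorem (Eckart and Young, 1936; Mirsky, 1960) states that $\min_{\operatorname{rank}X\le k}\|X-E\|_2=\sigma_{k+1}(E)$. By Theorem 1, $X=M-W$ ranges over exactly these matrices, with $k=rL$ or $k=r(L-1)$. Since $X-E=M-\bar W$, the formulas follow. ∎

**Theorem 2.** *In the setting of Section 3.2, LatTE with $r$ auxiliary coordinates and $\bar x=a_Qx$ can reproduce all scores of any rank-$r$ LoRA head.*

*Proof.* Take

$$
\mathbf W_K=\begin{bmatrix}W_K&0\\ a_K&0\end{bmatrix},\qquad
\mathbf W_Q=\begin{bmatrix}W_Q&b_Q\\ b_K^\top Q&0\end{bmatrix}.
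$$

The key of $x$ is $[W_Kx;\,a_Kx]$ and the query of $x'$ is $[Qx';\,b_K^\top Qx']$. Their inner product is

$$
(W_Kx+b_Ka_Kx)^\top Qx'=(Kx)^\top Qx'. \qquad ∎
$$
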